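# Divergent perturbation series and nowhere analytic limit cycles in the α-fair dual model of Internet congestion control

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the convergence of the Poincaré–Lindstedt series for the delay induced oscillations of the fair dual model with one link and one delay. When the demand is an entire function of the logarithm of the price, we prove that the series for the periodic solution converges if and only if the feedback is odd. The series therefore diverges for every α-fair demand, for which the model is Wright's equation. In that case we show more: along its whole branch, the slowly oscillating cycle is nowhere analytic as a function of time and delay. For every analytic demand, the $m$-th coefficient is at most $(C\sqrt m/\log m)^m$, and a suitable truncation is exponentially accurate at small amplitude. For almost every random analytic perturbation of the demand, this growth is attained along a subsequence, up to the value of $C$.

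## 1. Introduction

Since the work of Kelly, Maulloo and Tan [1], congestion control has been studied as a feedback system in which links set prices and users respond with rates. In the fair dual algorithm [2], the relative change of a link's price is proportional to its excess demand. A long communication delay makes the price oscillate. Raina [3] analyzed this Hopf bifurcation by normal forms. Ding, Zhu, Luo and Liu [4] took the delay as the parameter and computed the first terms of the Poincaré–Lindstedt series, a method they chose for its simplicity and accuracy.

For α-fair users the model is Wright's equation. Jones [5] found its slowly oscillating cycles, Nussbaum [6] obtained their global branch, and Chow and Mallet-Paret [7] showed that the bifurcation is supercritical. More recently, van den Berg and Jaquette [8] proved global stability up to the critical delay, and Jaquette [9] completed the proof that the slowly oscillating cycle is unique beyond it.

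However, these results do not tell us whether the perturbation series converges to the cycle. For analytic ordinary differential equations it does, by Hopf's original theorem [10]. For delay equations such series have been constructed and used as approximations [11–13]. Nussbaum [14] proved that periodic solutions of analytic equations with constant delays are analytic in time. Mallet-Paret and Nussbaum [15, Section 6] asked whether a hyperbolic periodic solution and its period are also analytic in a parameter. Odd feedback is special, because Kaplan and Yorke [16] reduced the cycles whose period is four times the delay to an ordinary differential equation. Wright's equation has no such cycles [17].

In this paper we obtain the following results.

- If the demand is entire in the logarithm of the price, the series for the periodic solution converges only in the Kaplan–Yorke case (Theorem 3). This follows from a rigidity property: for entire nonlinear feedback, the ratio of delay to period is constant along every analytic family of cycles (Theorem 2).
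- For α-fair demand, the slowly oscillating cycle is not analytic in time and delay on any open set (Theorem 4). Thus the analytic dependence of the solution asked about in [15] fails for Wright's equation itself, along the whole branch.
- For every analytic demand we bound the coefficients and the truncation error (Theorem 1). The coefficient bound has the right order for almost every demand (Theorem 5).

The negative results concern the periodic solution. We do not decide whether the period alone is analytic.

The rigidity proof makes the delay complex and uses the subharmonicity argument from Hartogs' theorem on separate analyticity. Obtaining a contradiction from an entire solution is in the spirit of Ushiki's theorem on separatrices [18]. The use of polynomial dependence on parameters in Section 5 follows an idea of Ilyashenko and Pérez-Marco (see [19]).

Section 2 constructs and estimates the series, and Section 3 decides its convergence. Section 4 treats the global branch and Section 5 the rate of divergence. An example and conclusions follow in Sections 6 and 7.

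## 2. Perturbation series of the bifurcating periodic solutions

The fair dual model is

$$\dot p(t)=kp(t)\big(f(p(t-\tau))-c\big),\tag{1}$$

where $p$ is the price, $f$ the demand, $c$ the capacity and $k>0$ the gain. We assume that $f(p^*)=c$, that $f$ is real analytic near $p^*>0$, and that $f'(p^*)<0$. Put $u=\log(p/p^*)$ and measure time and delay in units of $1/|kp^*f'(p^*)|$. Then

$$\dot u(t)=-g(u(t-\tau)),\qquad g(u)=\frac{f(p^*e^u)-c}{p^*f'(p^*)}=u+\sum_{j\ge2}g_ju^j.\tag{2}$$

The critical delay is $\pi/2$. We call the demand *entire* if $g$ extends to an entire function. Examples are linear and exponential demands, the α-fair demands $f\propto p^{-1/\alpha}$ with $\alpha>0$, and finite sums of these. In the α-fair case $g(u)=\alpha(1-e^{-u/\alpha})$, and $x=-u/\alpha$ satisfies Wright's equation $\dot x(t)=1-e^{x(t-\tau)}$.

Let $u(t)=v(\omega t)$ with $v$ of period $2\pi$, and write $\rho=\omega\tau=\pi/2+\delta$. Equation (2) becomes

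$$\omega v'(\theta+\rho)+g(v(\theta))=0.\tag{3}$$

We denote Fourier coefficients by $\hat F_n$ and use the algebra norm $\|F\|=\sum|\hat F_n|$. The letters $C$ and $c_1$ denote positive constants that may change from line to line.

Fix amplitude and phase by $v=\varepsilon\cos\theta+w$ with $\hat w_{\pm1}=0$. With $h(u)=g(u)-u$, equation (3) is equivalent to

$$\omega e^{\pm i\delta}=1+2\varepsilon^{-1}\widehat{h(v)}_{\pm1},\tag{4}$$

$$\hat w_n=-\widehat{h(v)}_n/d_n\quad(n\ne\pm1),\qquad d_n=1+in\omega e^{in\rho}.\tag{5}$$

Comparing powers of $\varepsilon$ gives a unique formal solution, the Poincaré–Lindstedt series

$$v=\varepsilon\cos\theta+\sum_{m\ge2}\varepsilon^mv_m(\theta),\qquad \omega=1+\sum_{m\ge2}\omega_m\varepsilon^m,\qquad \tau=\frac\pi2+\sum_{m\ge2}\tau_m\varepsilon^m.\tag{6}$$

By induction, $v_m$ is a trigonometric polynomial of degree at most $m$, whose coefficients are polynomials in $g_2,\dots,g_m$ of degree less than $m$. The first step gives

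$$\omega=1+\Big(\frac34g_3-\frac{11}{10}g_2^2\Big)\varepsilon^2+O(\varepsilon^3),\qquad \delta=-\frac{g_2^2}{5}\varepsilon^2+O(\varepsilon^3).\tag{7}$$

**Truncation in frequency.** For $3\le M\le\infty$, impose (4) and the equations (5) with $|n|\le M$, and set the other harmonics of $w$ to zero. For a small constant $\gamma>0$ put

$$r_M=\gamma\sqrt{(\log M)/M},\qquad r_\infty=0,\qquad D_M=\{\varepsilon\in\mathbb C:|\varepsilon|\le r_M\}\cup[-r_3,r_3].$$

Let $0\ne\varepsilon\in D_M$. When $|\varepsilon|>r_M$ we admit only real $w$, so that $\omega$ and $\delta$ are real.

Choose $A$ so that $\|h(v)\|\le A|\varepsilon|^2/2$ whenever $\|v\|\le2|\varepsilon|$ and $\varepsilon$ is small. Consider the ball $\|w\|\le A|\varepsilon|^2$. Since $\cos^2\theta$ has no first harmonic, (4) defines $\omega-1$ and $\delta$ on this ball as functions of size $O(|\varepsilon|^2)$, with derivatives $O(1)$ in $w$. For small $\gamma$ and $2\le|n|\le M$ we then have

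$$|n\operatorname{Im}\delta|\le\tfrac1{10}\log|n|,\qquad |d_n-1|\ge0.9\,|n|^{0.9}>1.6 .$$

Also $d_0=1$. Hence

$$|d_n^{-1}|\le2,\qquad |\partial_\omega d_n^{-1}|+|\partial_\delta d_n^{-1}|\le Ce^{|n\operatorname{Im}\delta|}.$$

The right side of (5) therefore maps the ball into itself. Its Lipschitz constant is $O(|\varepsilon|+|\varepsilon|^2M^{1/10})$ for $|\varepsilon|\le r_M$, and $O(|\varepsilon|)$ in the real case. Both are below $1/2$ for small $\gamma$, uniformly in $M$.

Let $X_M(\varepsilon)=(v,\omega,\tau)$ correspond to the fixed point. It is holomorphic in $|\varepsilon|<r_M$, the singularity at $0$ being removable. The function $X_\infty$ is the real Hopf branch.

Fix $a_0>0$ with $2\sum_{j\ge2}|g_j|(2a_0)^j\le a_0$, and take $\gamma\le a_0$. The contraction also preserves the inequality

$$\sum_n|\hat w_n|\,(a_0/|\varepsilon|)^{|n|}\le a_0,$$

because the left side is an algebra norm in which $\varepsilon\cos\theta$ has norm $a_0$. So, for $M'>M$, the harmonics of $X_{M'}$ beyond $M$ have total size at most $a_0(|\varepsilon|/a_0)^{M+1}$. The $M$-th map is the projection of the $M'$-th map, and the contraction property gives

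$$\|X_{M'}-X_M\|\le(C|\varepsilon|)^{M+1}\qquad(\varepsilon\in D_{M'}).\tag{8}$$

The Taylor series of $X_M$ agrees with (6) through order $M$, since no higher harmonic occurs up to that order.

**The remainder.** For $m\ge3$ write

$$X_\infty=X_3+\sum_{M=4}^m\varepsilon^MY_M+(X_\infty-X_m),\qquad Y_M=\varepsilon^{-M}(X_M-X_{M-1}).$$

By (8), $\|Y_M\|\le C^M$ on $D_M$. After its Taylor terms of order less than $l$ are subtracted, $Y_M$ is bounded on $[-r_3,r_3]$ by $(l+2)C^M(2|\varepsilon|/r_M)^l$. For $|\varepsilon|\le r_M/2$ this is Cauchy's estimate for the tail. For $|\varepsilon|>r_M/2$ it follows by bounding the function and the subtracted terms separately.

Taking $l=m-M$, we see that the terms of (6) of order less than $m$ approximate $X_\infty$ within

$$(C|\varepsilon|)^m\max_{3\le M\le m}(M/\log M)^{(m-M)/2}.$$

If $M\le m/\log m$, then $M/\log M\le Cm/\log^2m$. If $M=sm/\log m$ with $s\ge1$, then $M/\log M\le Csm/\log^2m$ and $(M/\log M)^{-M}\le e^{-c_1sm}$. Since $se^{-c_1s}$ is bounded, the maximum is at most $C^mB_m$, where

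$$B_m=\big(\sqrt m/\log m\big)^m .$$

Finally, taking $m$ to be a small multiple of $\varepsilon^{-2}\log^2|\varepsilon|$ makes $(C|\varepsilon|)^mB_m\le e^{-m}$. We have proved the following.

**Theorem 1.** *Let the demand be analytic near $p^*$. There are $C,c_1,\varepsilon_1>0$ such that, for all $m\ge3$ and real $0<|\varepsilon|\le\varepsilon_1$, the terms of (6) of order less than $m$ approximate the Hopf branch $(v,\omega,\tau)$ within $(C|\varepsilon|)^mB_m$. In particular $\|v_m\|\le C^mB_m$, and a suitable truncation has error at most $\exp(-c_1\varepsilon^{-2}\log^2|\varepsilon|)$.*

## 3. Convergence analysis

We first show that $\rho$ cannot vary along an analytic family of cycles. A linear instantaneous term causes no extra difficulty, so we consider

$$\omega v'(\theta)+av(\theta)=-g(v(\theta-\rho)),\tag{9}$$

where $a\in\mathbb R$ and $g$ is a real entire function that is not affine. Suppose that $v(\theta,\mu)$, $\omega(\mu)>0$ and $\rho(\mu)$ solve (9) and are real analytic for $\theta\in\mathbb R$ and $\mu$ in an open interval. Suppose that $v$ is $2\pi$-periodic and nonconstant in $\theta$. Assume, for a contradiction, that $\rho$ is not constant.

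**The cycles must be entire.** Fix a real $\mu_0$. For some $b>0$ and some disc $\Delta$ centered at $\mu_0$, the function $v$ is bounded and holomorphic on $\{|\operatorname{Im}\theta|<2b\}\times\Delta$. We may assume that $\omega,\rho$ are holomorphic on $\Delta$, with $\omega\ne0$ and $|\operatorname{Im}\rho|<b$. Equation (9) persists by analytic continuation. By the open mapping theorem, the open set $\Delta_+=\{\mu\in\Delta:\operatorname{Im}\rho(\mu)>0\}$ is nonempty.

Let $\mu\in\Delta_+$ and $y=\operatorname{Im}\rho(\mu)$. If $v(\cdot,\mu)$ is holomorphic for $-2b<\operatorname{Im}\theta<Y$, then the right side of (9) is holomorphic for $-2b+y<\operatorname{Im}\theta<Y+y$. Solving (9) as a linear ordinary differential equation extends $v$ to height $Y+y$. By repetition, $v(\cdot,\mu)$ extends to the whole upper half-plane. Shifting the contour in the Fourier integral gives

$$\varphi_n(\mu):=\frac1n\log|\hat v_{-n}(\mu)|\longrightarrow-\infty\qquad(n\to+\infty,\ \mu\in\Delta_+).$$

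The functions $\varphi_n$ are subharmonic (or identically $-\infty$) and uniformly bounded above on $\Delta$. The mean value inequality and Fatou's lemma yield

$$\varphi_n(\mu_0)\le\frac1{|\Delta|}\int_\Delta\varphi_n\longrightarrow-\infty .$$

Since $v(\cdot,\mu_0)$ is real, its positive harmonics decay equally fast. Thus $v=v(\cdot,\mu_0)$ is entire.

**The cycles cannot be entire.** Put $K(y)=\max_{|\operatorname{Im}\theta|\le y}|g(v(\theta))|$. The function $g(v)$ is periodic and nonconstant, so $K(y)\ge c_1e^y$.

As $g$ is not affine, Cauchy's inequality gives $\max_{|u|=s}|g|\ge c_1s^2$ for $s\ge1$. For large $y$ there is therefore a point $u_0$ with $|u_0|\le C\sqrt{K(y)}$ and $|g(u_0)|>K(y)$. By the maximum principle, the component of $\{|g|>K(y)\}$ containing $u_0$ is unbounded. On the strip $|\operatorname{Im}\theta|<y$, the open map $v$ omits the closure of this component. Hence it maps the strip into a simply connected domain that omits $u_0$.

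For a holomorphic map $F$ of the unit disc into such a domain, the Schwarz lemma and Koebe's theorems give

$$|F(z)-F(0)|\le\frac{4|u_0-F(0)|}{(1-|z|)^2}.$$

Map the strip to the disc by $z=\tanh\big(\pi(\theta-\theta_0)/(4y)\big)$ with $\theta_0$ real. For $0<\eta<1$, the points $\theta_0+is$ with $|s|\le y-\eta$ have $|z|\le1-\eta/y$. Therefore $|v|\le C(y/\eta)^2\sqrt{K(y)}$ on $|\operatorname{Im}\theta|\le y-\eta$. Since $\rho(\mu_0)$ is real, (9) and Cauchy's estimate for $v'$ give

$$K(y-2\eta)\le Cy^2\eta^{-3}\sqrt{K(y)}.$$

For large $y_0$ let $y_{j+1}=y_j+2^{-j}$. Then

$$\log K(y_j)\le\tfrac12\log K(y_{j+1})+2\log(y_0+2)+C(j+1).$$

The numbers $K(y_j)$ are bounded by $K(y_0+2)$, so iteration gives $K(y_0)\le C(y_0+2)^4$. This contradicts $K(y_0)\ge c_1e^{y_0}$, and proves the following.

**Theorem 2.** *Let $g$ be real entire and not affine. Along every real analytic one-parameter family $(v,\omega,\rho)$ of nonconstant $2\pi$-periodic solutions of (9), $\rho$ is constant. That is, the ratio of delay to period is constant.*

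We return to (3) and determine when the formal series $\delta$ vanishes.

**Odd feedback.** Let $g$ be odd. The contraction of Section 2 preserves the even functions $w$ that have only odd harmonics. Indeed, for these (4) gives $\delta=0$, and then $d_n=d_{-n}$ for odd $n$. Since $\operatorname{Im}\delta=0$, the estimates hold on this subspace with $M=\infty$ for all complex $|\varepsilon|\le r_3$. Thus (6) converges. These are the cycles of [16].

**Other feedback.** Let $g_{2l}$ be the first nonzero even coefficient. The odd part of $g$ produces no even harmonics from odd ones. By (5), the even harmonics of $v$ therefore begin at order $2l$, with

$$\hat v_{2j}=-\frac{g_{2l}}{1+2ij(-1)^j}\binom{2l}{l+j}\Big(\frac\varepsilon2\Big)^{2l}+O(\varepsilon^{2l+1}).$$

Multiplying (3) by $v'(\theta)$ and integrating over a period gives the formal identity

$$\sum_{n\ge1}n^2\hat v_n\hat v_{-n}\cos n\rho=0 .$$

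The odd $n$ contribute $-(\varepsilon/2)^2\delta\,(1+O(\varepsilon))$. Consequently

$$\delta=g_{2l}^2S_l\Big(\frac\varepsilon2\Big)^{4l-2}+O(\varepsilon^{4l-1}),\qquad S_l=\sum_{j=1}^l(-1)^j\frac{4j^2}{1+4j^2}\binom{2l}{l+j}^2.\tag{10}$$

We use the identity $\sum_{|j|\le l}(-1)^j\binom{2l}{l+j}^2=\binom{2l}{l}$ and the alternating series estimate. They give

$$2S_l=\binom{2l}{l}-\sum_{|j|\le l}\frac{(-1)^j}{1+4j^2}\binom{2l}{l+j}^2\le\binom{2l}{l}-\frac35\binom{2l}{l}^2<0 .$$

So $\delta$ is a nonconstant series.

Now let $g$ also be entire, and suppose that $\limsup\|v_m\|^{1/m}<\infty$. Since $v_m$ has degree at most $m$, the series for $v$ converges for $|\operatorname{Im}\theta|<1$ and small complex $\varepsilon$. By (4), the series for $\omega$ and $\delta$ converge too. For small $\varepsilon>0$ their sums form an analytic family of cycles with nonconstant $\rho$, contrary to Theorem 2.

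The divergence also holds pointwise. For a trigonometric polynomial $P$ of degree at most $m$ and a set $E\subset[0,2\pi]$ of positive measure, $\sup|P|\le(C/|E|)^{2m}\sup_E|P|$ with an absolute constant $C$ [20]. Suppose that $\sum v_m(\theta)\varepsilon^m$ had positive radius of convergence on a set of positive measure. Then a bound $|v_m(\theta)|\le C^m$ would hold uniformly on some such $E$, and $\|v_m\|^{1/m}$ would be bounded. We summarize.

**Theorem 3.** *Let the demand be entire. The Poincaré–Lindstedt series for $v$ converges in norm for some $\varepsilon\ne0$ if and only if $g$ is odd, that is,*

$$f(sp^*)+f(p^*/s)=2c\quad\text{for all $s$ near }1 .$$

*Otherwise $\sum v_m(\theta)\varepsilon^m$ has radius of convergence zero for almost every $\theta$. This is the case for every α-fair demand.*

Theorem 2 allows any parameter and any phase. So in the divergent case no other normalization makes the Hopf branch $(v,\omega,\tau)$ analytic.

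## 4. Dependence of the limit cycle on the delay

In this section the demand is α-fair, and by scaling $u$ we take $g(u)=1-e^{-u}$. A periodic solution is *slowly oscillating* if it has two zeros per minimal period and consecutive zeros are more than $\tau$ apart. Its zeros are then simple. We use two known facts.

- For each $\tau>\pi/2$ there is exactly one such solution up to translation [5, 9].
- These solutions, normalized at an upward zero, form a compact set when $\tau$ ranges over a compact subset of $(\pi/2,\infty)$ [6].

Together they imply that the normalized solution and its minimal period $T(\tau)$ are continuous in $\tau$. Put $\rho(\tau)=2\pi\tau/T(\tau)$.

**The function $\rho$ is constant on no interval.** Suppose that $\rho=\rho_0$ on a maximal nondegenerate interval $J$, with left endpoint $\tau_*$. The small Hopf cycles are slowly oscillating, and by (7) they satisfy

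$$\tau=\frac\pi2+\frac{3\pi-2}{40}\varepsilon^2+O(\varepsilon^3),\qquad \rho=\frac\pi2-\frac{\varepsilon^2}{20}+O(\varepsilon^3).\tag{11}$$

Hence $\tau_*>\pi/2$, and $\tau_*\in J$ by continuity.

With $\rho_0$ fixed, the map

$$(v,\omega)\mapsto\big(\omega v'(\cdot+\rho_0)+g(v),\ v(0)\big)$$

is analytic and Fredholm from $C^1_{2\pi}\times(0,\infty)$ to $C_{2\pi}\times\mathbb R$. By Lyapunov–Schmidt reduction, its zero set $Z$ near the cycle at $\tau_*$ is a finite-dimensional real analytic set. Each point of $Z$ is a slowly oscillating solution with delay $\rho_0/\omega$. By uniqueness, $\omega$ is injective on $Z$, so $\dim Z\le1$.

The cycle at $\tau_*$ is not isolated in $Z$. A real analytic curve has an even number of half-branches at each point [21], so at least two leave this cycle. Injectivity forces $\omega$ to increase along one and decrease along another. Thus $\rho=\rho_0$ also just to the left of $\tau_*$, contrary to the maximality of $J$.

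**Local analyticity spreads around the cycle.** For each $\tau$ choose any translate $u(\cdot,\tau)$ of the cycle. Suppose that $u$ is analytic on an open rectangle $I\times J'$. By the previous step there is $\tau'\in J'$ with $\tau'/T(\tau')$ irrational. Shrink the rectangle, keeping $\tau'\in J'$, so that $\partial_tu\ne0$ on it.

Since $g'>0$, we have $u(t-\tau,\tau)=g^{-1}(-\partial_tu(t,\tau))$. Therefore $u$ is analytic near $(t-j\tau',\tau')$ for every $t\in I$ and every integer $j\ge0$.

Fix $t_0\in I$. Choose integers $j,m\ge1$ so that $s(\tau)=t_0-j\tau+mT(\tau)$ lies in $I$ at $\tau=\tau'$. The continuous function $s$ satisfies

$$u(s(\tau),\tau)=u(t_0-j\tau,\tau).$$

By the implicit function theorem $s$ is analytic near $\tau'$, and so is $T$.

Periodicity now shows that $u$ is analytic near $(t-j\tau'+mT(\tau'),\tau')$ for all $t\in I$, $j\ge0$ and $m\in\mathbb Z$. By irrationality these points cover $\mathbb R\times\{\tau'\}$. By compactness of a period, $v(\theta,\tau)=u(\theta T(\tau)/2\pi,\tau)$ is an analytic family for $\tau$ near $\tau'$. Theorem 2 makes $\rho$ constant there, which we have excluded. This gives the following.

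**Theorem 4.** *Let the demand be α-fair. For each $\tau>\pi/2$ let $u(\cdot,\tau)$ be the slowly oscillating periodic solution of (2), with any choice of phase. Then $(t,\tau)\mapsto u(t,\tau)$ is not real analytic on any nonempty open subset of $\mathbb R\times(\pi/2,\infty)$.*

Rescaling time by $\tau$ is an analytic change of variables. Hence the same statement holds when the delay is fixed and the gain is the parameter, as in [15].

## 5. Rate of divergence

We now show that the factor $B_m$ in Theorem 1 cannot be improved in general. Fix a real analytic germ $u+\sum_{j\ge2}g_j^0u^j$ and a number $0<\sigma\le1$. Let

$$g_j=g_j^0+\sigma^jU_j\qquad(j\ge2),\tag{12}$$

where the $U_j$ are independent and uniform on $[-1,1]$.

**Reduction to a deterministic statement.** Each Fourier coefficient $P$ of $v_m$ is a polynomial of degree less than $m$ in $U_j$. With the other variables fixed, $|\partial P/\partial U_j|>2^m|P|$ can hold only within distance $m2^{-m}$ of a root. This has probability at most $m^22^{-m}$. Sum over $j\le m$ and over the $2m+1$ harmonics, and apply the Borel–Cantelli lemma. Almost surely, $g_2\ne0$ and

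$$\|\partial v_m/\partial g_j\|\le(2/\sigma)^m\|v_m\|\quad\text{for all large $m$ and all $j$}.$$

Fix such a $g$ and suppose that $(\|v_m\|/B_m)^{1/m}\to0$. Then for every $\eta>0$,

$$\|v_m\|+\|\partial v_m/\partial g_j\|\le C_\eta\eta^mB_m\qquad(m,j\ge2).\tag{13}$$

We derive a contradiction in three steps. Below, $n\to\infty$ through integers $n\equiv1\pmod4$, and

$$y=\frac{\log n}{n},\qquad r=\frac{\sqrt{5y}}{|g_2|},\qquad m_0=\lceil10n\log n\rceil .$$

We write $\zeta=e^{i\theta}$ and use the algebra norm $\|F\|_R=\sum_N|\hat F_N|R^N$ with $R=100$.

**Step 1: approximate solutions for complex $\varepsilon$.** From now on, $v$ and $\xi_j$ denote the series for $v$ and $\partial v/\partial g_j$ truncated after order $m_0$. We have $rB_m^{1/m}\le C$ for $2\le m\le m_0$. So (13), with $\eta$ small, gives

$$v=\varepsilon\cos\theta+\varepsilon^2v_2+O(|\varepsilon|^3),\qquad \xi_j=O(|\varepsilon|^2),$$

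uniformly in $n$ and $j$, for $|\varepsilon|\le6r$ and $|\operatorname{Im}\theta|\le10$. Define $\omega$ and $\delta$ from this $v$ by (4). They satisfy (7) uniformly. Put

$$L\xi=\omega\xi'(\cdot+\rho)+g'(v)\xi,$$

$$E_j=L\xi_j+a_jv'(\cdot+\rho)+b_jv''(\cdot+\rho)+v^j.$$

Here the scalars $a_j,b_j$ are chosen to remove the harmonics $\pm1$ from $E_j$. The matrix of this $2\times2$ system is $\varepsilon$ times a uniformly invertible matrix, and its right side is $O(|\varepsilon|^2)$. Thus $a_j$, $b_j$ and $E_j$ are holomorphic and uniformly bounded for $|\varepsilon|\le6r$.

The formal version of $E_j=0$ is the derivative of (3) with respect to $g_j$. Hence $E_j$ vanishes to order at least $m_0$ at $\varepsilon=0$. The Schwarz lemma gives

$$\|E_j\|_R\le C3^{-m_0}\le Cn^{-10n}\qquad(|\varepsilon|\le2r,\ j\ge2).\tag{14}$$

**Step 2: a complex resonance.** We find $\varepsilon$ with $|\varepsilon|=(1+o(1))r$, and a nonzero functional $\psi$, bounded for $\|\cdot\|_R$, such that

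$$\psi(L\zeta^N)=0\ \ (N\ne\pm1),\qquad \psi(v'(\cdot+\rho))=\psi(v''(\cdot+\rho))=0.\tag{15}$$

Put $\psi_N=\psi(\zeta^N)$, so that $\|\psi\|=\sup|\psi_N|R^{-N}$. We have $L\zeta^N=(d_N+\beta)\zeta^N$, where

$$\beta=g'(v)-1=g_2\varepsilon(\zeta+\zeta^{-1})+\varepsilon^2\beta_2+O(r^3).$$

Here $\beta_2$ is a fixed trigonometric polynomial of degree at most two, and we denote its mean by $\bar\beta_2$. The span of $v'(\cdot+\rho)$ and $v''(\cdot+\rho)$ has a holomorphic basis $\zeta^{\pm1}+O(r)$. Thus (15) reads $(D+Q)\psi=0$, where $\|Q\|=O(r)$ and $D$ is diagonal. Its entries are $d_N$, except that $d_{\pm1}$ are replaced by $1$.

Write $d_N=1+i^{N+1}q_N$ with $q_N=N\omega e^{iN\delta}$, and put $z=\log(n\omega)+in\delta$. Then $d_n=1-e^z$. For $\varepsilon=re^{-i\pi/4}s$, formula (7) shows that $z/\log n\to1-s^2$ uniformly near $s=1$. We may therefore use $z$ as a holomorphic parameter, and we restrict it to $|z|\le r$. There $|\varepsilon|=(1+o(1))r$, $i\delta=-y+O(r/n)$, and

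$$q_N=\exp\big(z-(N-n)y(1+o(1))\big)\qquad(|N-n|\le2/y).\tag{16}$$

Let $\Lambda=\{N\equiv1\ (\mathrm{mod}\ 4):|N-n|\le1/y\}$. The entries of $D$ outside $\Lambda$ are bounded away from zero:

- For $|N|\le1$ they equal $1$, and for $N\le-2$ we have $|q_N|\ge1.9$.
- For $N\ge2$, $\log|q_N|$ is concave in $N$. It equals $\log2+o(1)$ at $N=2$ and $\pm1+o(1)$ at $N=n\mp1/y$. So $|q_N|$ stays away from $1$ when $|N-n|>1/y$.
- For the remaining $N\notin\Lambda$, we have $\arg q_N=o(1)$ and $i^{N+1}\ne-1$.

We can therefore eliminate the unknowns outside $\Lambda$ by a Neumann series. Up to errors $O(r^3)$, the reduced matrix couples only indices at distance at most two. Distinct points of $\Lambda$ are at least four apart, so this matrix is

$$\operatorname{diag}(e_N)_{N\in\Lambda}+O(r^3),\qquad e_N=d_N+\varepsilon^2\Big(\bar\beta_2-\frac{g_2^2}{d_{N+1}}-\frac{g_2^2}{d_{N-1}}\Big).$$

The error is in the operator norm associated with $\|\psi\|$.

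By (16), for $N\in\Lambda$ we have $|d_N-d_n|\ge c_1|N-n|y$, while the bracket changes by $O(|N-n|y)$ between $n$ and $N$. Hence $|e_N-e_n|\ge c_1r^2$ for $N\in\Lambda\setminus\{n\}$.

Moreover $e_n=-z+O(r^2)$ on $|z|\le r$. So $e_n$ is itself a holomorphic parameter, whose range includes the disc $|e_n|\le r^{5/2}$. On this disc all other $|e_N|$ exceed $c_1r^2/2$. Eliminating their unknowns leaves the scalar equation

$$\big(e_n+O(r^3)\big)\psi_n=0 .$$

By Rouché's theorem the holomorphic coefficient vanishes at some point of the disc. At that point (15) has a nonzero bounded solution.

**Step 3: the contradiction.** Normalize $\|\psi\|=1$ and choose $N$ with $|\psi_N|\ge R^N/2$. Row $N$ of $(D+Q)\psi=0$ shows that the $N$-th entry of $D$ is $O(r)$. Thus $N\in\Lambda$ and $N=(1+o(1))n$.

Let $V=2v/\varepsilon=\zeta+\zeta^{-1}+O(r)$. Since $\xi_j$ has no harmonics $\pm1$, equations (14) and (15) give

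$$|\psi(V^j)|\le C|2/\varepsilon|^jn^{-10n}\le n^{-8n}\qquad(2\le j\le2N).\tag{17}$$

On the annulus $10\le|V|\le1000$, the map $\zeta\mapsto V$ has an inverse with $|\zeta/V-1|\le0.02$. Expand $\zeta^N=\sum_{j\in\mathbb Z}\lambda_jV^j$ there. Cauchy's estimates on the two boundary circles give

$$|\lambda_j|\le1.02^N\,10^{-|j-N|}R^{N-j}.$$

Also $\|V/\zeta-1\|_R\le10^{-3}$, so $\|V^j\|_R\le1.01^{|j|}R^j$ for all $j\in\mathbb Z$. The terms with $j\le1$ or $j>2N$ therefore have total norm $o(R^N)$. By (17), the other terms contribute at most $C^nn^{-8n}$ to $\psi(\zeta^N)$. Hence $|\psi_N|=o(R^N)$, contrary to the choice of $N$.

So (13) is impossible. Together with Theorem 1, this proves our last result.

**Theorem 5.** *For the random analytic feedback (12), almost surely*

$$0<\limsup_{m\to\infty}\ \frac{\log m}{\sqrt m}\,\|v_m\|^{1/m}<\infty .$$

## 6. An example

Take the proportionally fair link simulated in [4], with $f(p)=1/p$, $c=50$ and $k=0.01$. Then $p^*=0.02$ and $g(u)=1-e^{-u}$. In the original time units, (5) and (7) give

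$$\log\frac p{p^*}=\varepsilon\cos\omega t+\varepsilon^2\Big(\frac14+\frac{\cos2\omega t-2\sin2\omega t}{20}\Big)+\cdots,$$

$$\omega=\frac12-\frac3{40}\varepsilon^2+\cdots,\qquad \tau=\pi+\frac{3\pi-2}{20}\varepsilon^2+\cdots .$$

In terms of the price amplitude $p^*\varepsilon$ used in [4], the two second-order coefficients are $-187.5$ and about $928.1$. They have the signs reported there, but different magnitudes. They agree with the known expansion for Wright's equation [7, 8].

By Theorem 3, the series for the price diverges for every $\varepsilon\ne0$ at almost every phase. By Theorem 4, the cycles cannot be described on any interval of delays by an expression analytic in $t$ and $\tau$. Nevertheless, as $\tau\downarrow\pi$, Theorem 1 provides truncations with error at most

$$\exp\Big(-c_1\frac{\log^2(\tau-\pi)}{\tau-\pi}\Big).$$

## 7. Conclusions

We have determined when the perturbation series for the oscillations of the fair dual model converges, for all demands that are entire in the logarithm of the price. It converges exactly when the feedback is odd. For α-fair users, and hence for Wright's equation, analytic dependence on the delay fails at every point of the slowly oscillating branch.

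The method is still exponentially accurate near the bifurcation for every analytic demand. For almost every demand in the sense of (12), the bound $(C\sqrt m/\log m)^m$ on its coefficients is optimal up to the constant. That rate comes from resonances of the $n$-th harmonic at complex values of $\rho$, at distance about $(\log n)/n$ from $\pi/2$.

We have not decided whether the scalar series for $\omega$ and $\tau$ diverge individually, whether Wright's equation itself attains the rate in Theorem 5, or whether Theorem 3 extends to all demands that are analytic only near $p^*$.

## References

[1] F. P. Kelly, A. K. Maulloo, D. K. H. Tan, Rate control for communication networks: shadow prices, proportional fairness and stability, J. Oper. Res. Soc. 49 (1998).

[2] F. P. Kelly, Fairness and stability of end-to-end congestion control, Eur. J. Control 9 (2003).

[3] G. Raina, Local bifurcation analysis of some dual congestion control algorithms, IEEE Trans. Automat. Control 50 (2005).

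[4] D. Ding, J. Zhu, X. Luo, Y. Liu, Hopf bifurcation analysis in a dual model of Internet congestion control algorithm with communication delay, arXiv preprint (2007).

[5] G. S. Jones, The existence of periodic solutions of $f'(x)=-\alpha f(x-1)\{1+f(x)\}$, J. Math. Anal. Appl. 5 (1962).

[6] R. D. Nussbaum, A global bifurcation theorem with applications to functional differential equations, J. Funct. Anal. 19 (1975).

[7] S.-N. Chow, J. Mallet-Paret, Integral averaging and bifurcation, J. Differential Equations 26 (1977).

[8] J. B. van den Berg, J. Jaquette, A proof of Wright's conjecture, J. Differential Equations 264 (2018).

[9] J. Jaquette, A proof of Jones' conjecture, J. Differential Equations 266 (2019); arXiv:1801.09806.

[10] E. Hopf, Abzweigung einer periodischen Lösung von einer stationären Lösung eines Differentialsystems, Ber. Math.-Phys. Kl. Sächs. Akad. Wiss. Leipzig 94 (1942).

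[11] A. Casal, M. Freedman, A Poincaré–Lindstedt approach to bifurcation problems for differential-delay equations, IEEE Trans. Automat. Control 25 (1980).

[12] A. Casal, L. Corsi, R. de la Llave, Expansions in the delay of quasi-periodic solutions for state dependent delay equations, arXiv:1910.04808.

[13] R. Calleja, P. Padilla-Longoria, E. Rodríguez-Mendieta, Biological network dynamics: Poincaré–Lindstedt series and the effect of delays, arXiv:2504.01322.

[14] R. D. Nussbaum, Periodic solutions of analytic functional differential equations are analytic, Michigan Math. J. 20 (1973).

[15] J. Mallet-Paret, R. D. Nussbaum, Analyticity and nonanalyticity of solutions of delay-differential equations, SIAM J. Math. Anal. 46 (2014); arXiv:1305.0579.

[16] J. L. Kaplan, J. A. Yorke, Ordinary differential equations which yield periodic solutions of differential delay equations, J. Math. Anal. Appl. 48 (1974).

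[17] R. D. Nussbaum, Wright's equation has no solutions of period four, Proc. Roy. Soc. Edinburgh Sect. A 113 (1989).

[18] S. Ushiki, Sur les liaisons-cols des systèmes dynamiques analytiques, C. R. Acad. Sci. Paris 291 (1980).

[19] R. Pérez-Marco, Convergence or generic divergence of the Birkhoff normal form, Ann. of Math. 157 (2003).

[20] F. L. Nazarov, Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type, St. Petersburg Math. J. 5 (1994).

[21] D. Sullivan, Combinatorial invariants of analytic spaces, in: Proceedings of Liverpool Singularities Symposium I, Lecture Notes in Math. 192, Springer (1971).
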